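# Learning Interventional Coarsenings a Few Parts at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interventional coarsening groups the variables of a causal DAG into $k$ parts according to the experiments they respond to. The RePaRe algorithm of Madaleno, Misra and Markham finds the edges between parts with $O(k^2)$ independence tests, but one test may involve every variable. We determine the price of examining only $s$ parts at a time. We do so by (i) constructing faithful models whose parent sets are perfectly hidden from small marginals, which gives lower bounds for every local test, score or statistic; (ii) giving an algorithm that nearly matches these bounds graph by graph; and (iii) deriving the worst-case trade-off. For fixed in-degree $\Delta\ge3$ and $2\Delta^2\le s\le k^{(\Delta-2)/(2\Delta-2)}$, the optimal number of exact $s$-part marginals is $\Theta(k^{\Delta}/s^{2\Delta-1})$. For logarithmic in-degree there is a threshold: $k^2$ tests on $O(\sqrt k\log k)$ parts suffice, whereas any method confined to $k^{1/2-\varepsilon}$ parts needs superpolynomially many steps.

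## 1 Introduction

Causal analyses of large systems are usually assembled from small pieces. An assay may measure only a limited panel of genes in each cell, and a modest sample may support a regression on dozens of covariates but not on thousands. Abstraction promises relief, since a graph over clusters of variables has few nodes. It is less clear whether that graph can be learned from a few clusters at a time.

We study this question for the interventional coarsenings of Madaleno, Misra and Markham (2026). Their algorithm, RePaRe, finds the parts from one-variable marginals and then finds the edges with $O(k^2)$ conditional independence tests. Their running-time analysis prices each test as a computation on $O(p)$ variables, where $p$ is the size of the largest part. The tests themselves are much larger: the first one involves all the variables. The authors name the sample requirements of testing as their main limitation and suggest score-based search as a remedy.

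Related work counts the tests needed for observational discovery (Shiragur et al., 2024; Franquesa Monés et al., 2026) or describes what small conditioning sets can identify (Kocaoglu, 2023). Closest to ours, Korhonen et al. (2024) relate the size and number of tests for undirected models to vertex connectivity. These results concern yes/no answers. They do not restrict a method that uses the numerical values in a marginal, as scores do. Appendix A gives further comparisons and credits.

Our main contribution is a lower bound that holds even when the learner receives the *exact joint distribution* of any $s$ parts it chooses, in every environment. The hard models satisfy all the assumptions of Madaleno et al., including faithfulness. We obtain them by running a secret-sharing protocol inside the DAG. Specifically, we show (i) that parents can be hidden in any large, highly connected set of the moral graph; (ii) that such sets are the only obstacle to learning with $k^2$ small tests; and (iii) that for small in-degree the tests of RePaRe can be shrunk to about $\sqrt k$ parts, with a polynomial of degree growing in $\Delta$ as the price of going further.

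Section 2 defines the query model and states the worst-case trade-off. Section 3 presents the construction and the lower bounds, and Section 4 the algorithm. Section 5 discusses limitations. Proofs are in Appendix B.

## 2 Querying Coarsened DAGs

We write $\mathrm{pa}(v)$ for parents and $\mathrm{an}(v)$ for ancestors, with $v\in\mathrm{an}(v)$. The *moral graph* of a DAG is the undirected graph formed by making each set $\{v\}\cup\mathrm{pa}(v)$ a clique. In an undirected graph, $N(K)$ is the set of nodes outside $K$ with a neighbor in $K$.

### 2.1 Local Queries

Let $G$ be a DAG with a family of single-target, possibly soft, interventions. Place two variables in the same *part* when the same targets are among their ancestors. Draw an edge from one part to another when $G$ has such an edge. The resulting DAG $H$ is the *interventional coarsening*. It has $k$ nodes, and we assume that its in-degree is at most a known $\Delta\ge2$. We write $X_T$ for the variables in a set $T$ of parts.

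**Assumption 1** (Madaleno et al., 2026).

1. *Coarse Markov:* each environment factorizes over $H$, and an intervention changes only the factor of the part containing its target.
2. *Coarse faithfulness:* every conditional independence among parts is a $d$-separation in $H$.
3. *Interventional soundness:* an intervention changes the marginal law of every descendant of its target.

Under this assumption, one-variable marginals reveal which targets are ancestors of which variables. This determines the parts. Sorting the parts by their number of ancestral targets gives a topological order of $H$. We grant the learner this information for free, so only the edges remain.

**Definition 2.** An *$s$-marginal query* names a set $T$ of at most $s$ parts and returns the law of $X_T$ in every environment. A *test* names disjoint sets of parts $A,A',S$ and returns whether $X_A\perp X_{A'}\mid X_S$ holds observationally. Its *order* is $|S|$ and its *size* is $|A\cup A'\cup S|$.

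One $s$-marginal query supplies the population value of every independence statistic, invariance statistic, regression and local score on those parts. Learners may be adaptive and randomized. They must return $H$ with probability at least $1/2$ on every model under consideration, and we count their queries in the worst case.

### 2.2 The Worst-Case Trade-off

**Theorem 3.** Let $\Delta\ge3$ and $2\Delta^2\le s\le k$, and put $\rho=\Delta^2k/s^2$. Under Assumption 1:

1. $H$ can be learned with at most $k^2+k(2^{11}\rho)^{\Delta-1}$ tests of size at most $s$. If $s\ge9\Delta\sqrt k$, then $k^2$ tests suffice.
2. For fixed $\Delta$, it can be learned with $O\big(k^2/s+(k/s)\rho^{\Delta-1}\big)$ $s$-marginal queries.
3. If $\rho\ge2^{12}$, every learner using $s$-marginal queries needs at least $(k/s)(2^{-12}\rho)^{\Delta-1}$ of them.
4. If $\rho\ge2^{12}$, every learner using tests of order at most $s$, of any size, needs at least $k(2^{-12}\rho)^{\Delta-1}$ of them, even on linear Gaussian models.

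Both lower bounds hold when every part contains a known intervention target.

Substituting into these bounds gives the following.

**Corollary 4.** For fixed $\Delta\ge3$ and $2\Delta^2\le s\le k^{(\Delta-2)/(2\Delta-2)}$, the optimal numbers of $s$-marginal queries and of tests of order at most $s$ are, respectively,
$$\Theta\big(k^\Delta/s^{2\Delta-1}\big)\qquad\text{and}\qquad\Theta\big(k^\Delta/s^{2\Delta-2}\big).$$
For $\Delta=\lceil\log k\rceil$, $k^2$ tests of size $O(\sqrt k\log k)$ suffice. For the same $\Delta$ and fixed $0<\varepsilon<1/2$, learning from marginals of $k^{1/2-\varepsilon}$ parts takes $k^{\Omega(\log k)}$ queries.

Thus, for fixed $\Delta$, the $O(k^2)$ test count of RePaRe can be kept down to order $\Theta(k^{(\Delta-2)/(2\Delta-2)})$ and no lower. For three parents this order is $k^{1/4}$. A method whose steps each read a bounded number of parts needs $\Omega(k^\Delta)$ steps.

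### 2.3 Inseparable Sets

Theorem 3 comes from bounds for individual graphs, which use a standard notion of connectivity (Carmesin et al., 2014).

**Definition 5.** A set $B$ of nodes of an undirected graph $M$ is *$s$-inseparable* if, for every set $T$ of at most $s$ nodes, $B\setminus T$ meets at most one component of $M-T$. Let $\beta_s(M)$ be the largest size of such a set.

**Example 6.** If $M$ has maximum degree below $s$, then $\beta_s(M)\le s$, because deleting the neighbors of a node isolates it. High degree alone does not make $\beta_s$ large: a star has $\beta_s=2$ for all $s\ge1$. On the other hand, any set of nodes with $s+1$ common neighbors is $s$-inseparable. In a moral graph this can happen with in-degree two, by giving each relevant pair of nodes its own common child.

## 3 Hiding Parents from Small Marginals

Fix the following data:

- any DAG $H_0$ with node set $V_0$, a unique sink $q$, and moral graph $M$;
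- any $s$-inseparable set $B\subseteq V_0\setminus\{q\}$ of $M$ with $|B|>2s$;
- integers $m\ge1$ and $1\le D\le s$.

A *candidate* is a $D$-element subset of $B$. For a tuple of candidates $\mathbf P=(P_1,\dots,P_m)$, form $H_{\mathbf P}$ by adding nodes $v_1,\dots,v_m$ with $\mathrm{pa}(v_j)=P_j\cup\{q\}$. We call the added nodes *leaves*. Every node of $H_0$ is an ancestor of $q$, so all the graphs $H_{\mathbf P}$ have the same ancestral relations.

**Theorem 7 (Perfect hiding).** There are finite-valued models, one for each $\mathbf P$, that satisfy Assumption 1, have a target in every part, and have interventional coarsening $H_{\mathbf P}$, with the following property. For every set $T$ of at most $s$ parts, the law of $X_T$ in every environment depends on $\mathbf P$ only through
$$\{(j,P_j): P_j\cup\{v_j\}\subseteq T\}.$$

In words, a marginal that omits even one member of $P_j$ shows only that some member was omitted. This is so although every $d$-connection of $H_{\mathbf P}$ is a true dependence.

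**Example 8.** Two simpler attempts show the difficulty. Let $D\ge2$, and let a leaf equal the parity of independent fair bits held by its parents in $B$. This hides those parents, but the leaf is independent of each of them, which violates faithfulness. Now let the leaf also report a bit shared by all of $B$. It then depends equally on every node of $B$, but the dependence vanishes once another node of $B$ is conditioned on.

Our construction gives every candidate its own noisy copy of a shared bit. The noise is computed jointly by the nodes of $B$, in such a way that $s$ nodes learn nothing about it unless they include the whole candidate. The leaf reports the copy that belongs to its true parents. Conditioning on other candidates reveals only other noisy copies, so the dependence survives.

**Theorem 9.** Let $L=(|B|/s)^D$. Any learner for the models of Theorem 7 needs at least $m(L-4)/(8s)$ $s$-marginal queries. For any models Markov and faithful to the graphs $H_{\mathbf P}$, a learner needs at least $m(L-4)/24$ tests of order at most $s$. Both bounds hold when $H_0$ and $B$ are known.

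## 4 Learning Edges Locally

We process the parts in topological order. When we reach $v$, the graph on its predecessors is known, and we can choose tests using its separators.

**Lemma 10.** For any graph $M$ and nonempty set $C$ of its nodes, one can find in polynomial time a set $K$ such that $|N(K)|\le2s$ and $K\cap C$ is nonempty and $s$-inseparable.

Conditioning on $N(K)$ lets us search for the parents inside $K$ without knowing the parents outside it.

> **Algorithm 1:** Find the parents of $v$, with parameter $s\ge\Delta$.
>
> 1. Test $X_u\perp X_v\mid X_{\mathrm{pa}(u)}$ for every predecessor $u$. If all are independent, return $\emptyset$. Otherwise let $q$ be the last dependent node and $A$ the set of ancestors of the dependent nodes. Set $F=\{q\}$ and $C=A\setminus\{q\}$.
> 2. While $C\ne\emptyset$:
>    - **(a)** Apply Lemma 10 to the moral graph of $H[A]$ and to $C$. Set $U=B=K\cap C$ and $S=N(K)\cup F$.
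>    - **(b)** If $|B|>s$, divide $B$ into as few groups of size at most $\lfloor s/\Delta\rfloor$ as possible. Run through the unions $Z$ of groups, fewest groups first, starting from $\emptyset$. For each $Z$, test $X_u\perp X_v\mid X_{S\cup Z}$ for the nodes $u\in U\setminus Z$ in turn. Delete $u$ from $U$ if it is independent, and abandon $Z$ at the first dependence. Stop once $U\subseteq Z$.
>    - **(c)** Add to $F$ every $u\in U$ with $X_u\not\perp X_v\mid X_{S\cup(U\setminus\{u\})}$. Remove $B$ from $C$.
> 3. Return $F$.

Let $M_v$ be the moral graph of the DAG induced by $\mathrm{an}(v)\setminus\{v\}$.

**Theorem 11.** Under Assumption 1, running Algorithm 1 on each part recovers $H$. Every test is between two single parts and has order at most $4s$. The number of tests is at most
$$k^2+\sum_{v:\ \beta_s(M_v)>s}\Big(\frac{28\,\beta_s(M_v)}{s}\Big)^{\Delta-1}.$$

In $H_{\mathbf P}$ we have $M_{v_j}=M$. So for each ancestor graph $H_0$, Theorem 9 with $D=\Delta-1$ and Theorem 11 identify the same cost per leaf, namely $(\beta_s(M)/s)^{\Delta-1}$. They agree up to a constant in the base, an additive $O(k)$, and a factor of four in the order.

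## 5 Discussion and Limitations

The causal order supplied by interventions does not by itself make edge recovery local. The remaining cost is set by inseparable sets of the moral graph. Sparsity rules out large ones at scale $\Delta\sqrt k$, so tests on $O(p\Delta\sqrt k)$ variables can replace tests on all of them. In the range of Corollary 4, reading a whole marginal in place of one yes/no answer saves only a factor $\Theta(s)$. Local scores therefore cannot remove the barrier under Assumption 1 alone.

Our results count queries to exact oracles and give no finite-sample guarantees. The models of Theorem 7 have very large state spaces, and some of their dependences are very weak. Some richness is unavoidable. A Gaussian law is determined by its two-part marginals, so for Gaussian models only our lower bound on tests applies. In particular, we do not contradict the running time stated by Madaleno et al. for Gaussian data, where the full covariance matrix can be factored once.

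It remains open how small the state spaces in Theorem 7 can be. We have also not optimized the additive terms $k^2$ and $k^2/s$ in Theorem 3, which dominate beyond the range of Corollary 4.

## References

- M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.
- J. Carmesin, R. Diestel, M. Hamann and F. Hundertmark. $k$-blocks: a connectivity invariant for graphs. *SIAM J. Discrete Math.* 28(4), 2014.
- D. Chaum. The dining cryptographers problem. *J. Cryptology* 1, 1988.
- D. Dolev, C. Dwork, O. Waarts and M. Yung. Perfectly secure message transmission. *J. ACM* 40(1), 1993.
- M. Franquesa Monés, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
- D. Geiger and J. Pearl. On the logic of causal models. *UAI*, 1988.
- M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. arXiv:2301.09028, 2023.
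- T. Korhonen, F. V. Fomin and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. *AISTATS*, 2024.
- S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
- F. Madaleno, P. Misra and A. Markham. Coarsening causal DAG models. arXiv:2601.10531, 2026.
- U. Maurer. Secure multi-party computation made simple. *Discrete Appl. Math.* 154(2), 2006.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- K. Shiragur, J. Zhang and C. Uhler. Causal discovery with fewer conditional independence tests. arXiv:2406.01823, 2024.
- A. Shojaie and W. Chen. Learning directed acyclic graphs from partial orderings. arXiv:2403.16031, 2024.
- P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.
- D. Weißauer. On the block number of graphs. arXiv:1702.04245, 2017.

# Supplementary Material

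## A Additional Related Work

### A.1 Structure Learning with Few or Small Tests

With a known causal order, two procedures are classical. One tests each pair given all other predecessors, using $O(k^2)$ tests of order up to $k-2$. The other searches over small conditioning sets as PC does, using $O(k^{\Delta+2})$ tests of order at most $\Delta$ (Spirtes et al., 2000). Theorem 3 describes the trade-off between these extremes. Shojaie and Chen (2024) use partial orders to screen candidate parents. The lower bound of Franquesa Monés et al. (2026) comes from an unknown order within undirected cliques and disappears once the order is known.

Korhonen et al. (2024) observe that an edge between highly connected nodes of a Markov network is invisible to low-order tests. They also prove a lower bound on the number of such tests whose exponent grows with the connectivity. The second assertion of Theorem 9 adapts their observation to moral graphs. Theorem 7 is a stronger kind of statement, since it makes the marginal distributions themselves identical. We know of no earlier construction that does this for faithful DAG models.

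### A.2 Sources of the Techniques

Lemma 10 is a variant of arguments that produce blocks from degree and fan conditions (Carmesin et al., 2014; Weißauer, 2017, Theorem 3). Summation with keys on edges follows Chaum (1988). Private multiplication is due to Ben-Or et al. (1988), and we use the replicated-share form described by Maurer (2006). The connection between vertex connectivity and private communication is developed by Dolev et al. (1993). Obtaining faithfulness from a product with one factor per required dependence follows Geiger and Pearl (1988).

## B Proofs for Results in the Main Text

We use three standard facts.

- $S$ $d$-separates $A$ from $A'$ if and only if it separates them in the moral graph of the DAG induced by $\mathrm{an}(A\cup A'\cup S)$ (Lauritzen, 1996).
- Every DAG has a finite-valued distribution that is Markov and faithful to it (Meek, 1995).
- Almost every linear Gaussian parametrization of a DAG is faithful (Spirtes et al., 2000).

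Conditional mutual information adds over independent factors. Hence a conditional dependence in one factor persists in a product of models.

### B.1 Proof of Theorem 7

Bits are added modulo 2. The graph $M$ is connected. Call $T\subseteq V_0$ *small* if $|T|\le s$, and for small $T$ let $K_T$ be the component of $M-T$ containing $B\setminus T$. We first build distributions on $M$ and then realize them on the DAG.

A *system* consists of finitely many bits and constraints. Each bit is *held* by a connected set of nodes of $M$. Each constraint belongs to one node and involves only bits held by that node. The law of a system is uniform on its satisfying assignments, which will always exist. Write $W_u$ for the bits held by $u$.

We also specify, for each $j$ and each candidate $P$, a *readout* $\psi_{j,P}$, which is a function of $W_{P\cup\{q\}}$. Given $\mathbf P$, put $W_{v_j}=\psi_{j,P_j}$, and let $g_{\mathbf P}$ be the joint law of all the $W$'s. The system is *hiding* if, for all small $T$ and all $J\subseteq\{1,\dots,m\}$, the law of $(W_T,(W_{v_j})_{j\in J})$ depends on $\mathbf P$ only through $\{(j,P_j):j\in J,\ P_j\subseteq T\}$.

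#### Private summation

Suppose each $u\in V_0$ computes a bit $z_u$ from bits it already holds. To *send the sum to $P$*, add a bit $c_{uw}$ for each edge $uw$ of $M$, held by its two ends. Add a bit $r_u$ for each $u\in P$, held by $u$, and put $r_u=0$ for $u\notin P$. At each node $u$ impose
$$z_u+r_u+\sum_{w\in N(u)}c_{uw}=0.$$
Adding these equations gives $\sum_{u\in P}r_u=\sum_u z_u$, so the sum is a function of $W_P$.

**Lemma 12.** Sending a sum leaves the law of the earlier bits unchanged. Let $K$ be connected, and consider the new bits held by some node outside $K$. Their conditional law given the earlier bits depends

1. only on $(z_u)_{u\notin K}$ and $\sum_u z_u$;
2. only on $(z_u)_{u\notin K}$, if $K$ meets $P$.

*Proof.* Flipping $c$ along a path from $u$ to $w$ is a bijection from the solutions for $z$ to the solutions for $z$ flipped at $u$ and $w$. Flipping $r_u$, for $u\in P$, does the same for $z$ flipped at $u$ alone. Since $M$ is connected and $z=0$ has a solution, every $z$ has the same positive number of solutions. This proves the first assertion.

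Flips along paths inside $K$, and flips of $r_u$ with $u\in K$, change no bit held outside $K$. The path flips generate all changes of $z$ on $K$ that preserve its sum. If $K$ meets $P$, the two kinds together generate all changes of $z$ on $K$. ∎

Different sums are sent with separate new bits, which are conditionally independent given the inputs.

#### Realizing one dependence

A *witness* is a tuple $(\mathbf P^*,a,b,S)$ such that the nodes $a,b$ are $d$-connected given $S$ in $H_{\mathbf P^*}$ and $S\cup\{a,b\}$ contains a leaf.

**Lemma 13.** For every witness there is a hiding system with $W_a\not\perp W_b\mid W_S$ under $g_{\mathbf P^*}$.

*Proof.* Put $S_0=S\cap V_0$, and call the components of $M-S_0$ *regions*. A node *touches* a region if it belongs to it, or if it is a leaf with a parent there in $H_{\mathbf P^*}$.

The moral graph relevant to the witness is $M$ together with cliques on $P_j^*\cup\{q,v_j\}$ for the leaves $v_j\in S\cup\{a,b\}$. It has a path from $a$ to $b$ avoiding $S$. Hence there are regions $R_1,\dots,R_\ell$ such that $a$ touches $R_1$, $b$ touches $R_\ell$, and for each $i<\ell$ some leaf $w_i\in S\cup\{a,b\}$ touches both $R_i$ and $R_{i+1}$. Choose $\ell$ minimal. Then the regions are distinct, the $w_i$ are distinct, and all $w_i$ lie in $S$.

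Let each region $R$ hold an independent fair bit $\xi_R$, and write $\xi$ for their collection. Assign to $w_i$ the *message* $\xi_{R_i}+\xi_{R_{i+1}}$. If $a$ is a leaf, assign it the message $\xi_{R_1}$. If $b$ is a leaf, assign it $\xi_{R_\ell}$. Write $\mu_j$ for the message of $v_j$. Messages are determined by the witness and do not depend on $\mathbf P$. Leaves without a message have readout $0$ for every candidate.

**Case 1: $S_0$ meets $K_T$ for every small $T$.**

For each leaf $v_j$ with a message and each candidate $P$, create a separate *block* of bits as follows. Each $u\in S_0$ holds a private fair bit $z_u$, and $z_u=0$ elsewhere. Send $\nu_{j,P}=\sum_u z_u$ to $P$. Define
$$\psi_{j,P}=\begin{cases}\nu_{j,P}+\mu_j&\text{if }P=P_j^*,\\ \nu_{j,P}&\text{otherwise.}\end{cases}$$
This is a valid readout, because $\mu_j$ is a function of $W_{P_j^*\cup\{q\}}$.

*Hiding.* Let $T$ be small and $P\not\subseteq T$. Then $K_T$ meets both $P$ and $S_0$. By Lemma 12(2), the private bits inside $K_T$ are independent of the bits of this block held outside $K_T$. So $\nu_{j,P}$ is fair and independent of the latter bits.

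The blocks are independent of one another and of $\xi$. Therefore the leaves with a message and $P_j\not\subseteq T$ report independent fair bits, independent of $(W_T,\xi)$. A leaf with $P_j\subseteq T$ reports a function of $(W_T,\xi)$ specified by $(j,P_j)$. The law of $(W_T,\xi)$ does not depend on $\mathbf P$, so the system is hiding.

*Dependence.* The vector $W_{S_0}$ is independent of $\xi$ and determines every $\nu_{j,P}$. Under $g_{\mathbf P^*}$, the only information about $\xi$ in $W_S$ is thus the list of sums $\xi_{R_i}+\xi_{R_{i+1}}$. So $\xi_{R_1}$ is fair given $W_S$. It is also a function of $(W_a,W_S)$ and a function of $(W_b,W_S)$. This rules out conditional independence.

**Case 2: $S_0\cap K_{T^*}=\emptyset$ for some small $T^*$.**

Let $R$ be the region containing $K_{T^*}$. We claim that $B\setminus S_0\subseteq R$. A node $u\in B\setminus T^*$ lies in $K_{T^*}$. A node $u\in B\cap T^*$ has a neighbor in $K_{T^*}$, since otherwise $T^*\setminus\{u\}$ would separate it from $B\setminus T^*$. In both cases $u\in R$ unless $u\in S_0$.

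Consequently leaves touch only $R$ and, if $q\notin S_0$, the region $R'$ containing $q$. So either $\ell=1$, or $\ell=2$ and $\{R_1,R_2\}=\{R,R'\}$.

Suppose first that $q\in R$ or that no message involves $\xi_R$. Then $\ell=1$ and every message is a function of $W_q$. Set $\psi_{j,P}=\mu_j$ for all $P$. Nothing depends on $\mathbf P$, and both $W_a$ and $W_b$ determine $\xi_{R_1}$, which is independent of $W_S$. This proves the lemma in this situation.

Now suppose that $q\notin R$ and some message involves $\xi_R$. A leaf with message $\xi_{R'}$ reads it from $q$, for every $P$. For each leaf $v_j$ whose message involves $\xi_R$, and each candidate $P$, create the following separate block.

For every small $T$, let $K_T$ hold independent fair bits $x_T,y_T$. Put
$$x=\sum_Tx_T,\qquad y=\sum_Ty_T,\qquad \nu_{j,P}=xy=\sum_{T,T'}x_Ty_{T'}.$$
Assign the term $x_Ty_{T'}$ to a node of $B\setminus(T\cup T')$. Such a node exists because $|B|>2s$, and it lies in $K_T\cap K_{T'}$, so it holds both factors. Assign the further term $\xi_R$ to a node of $R$. Let $z_u$ be the sum of the terms assigned to $u$, and send $\sum_uz_u=\xi_R+\nu_{j,P}$ to $P$. Define
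$$\psi_{j,P}=\mu_j+\nu_{j,P}.$$
This is a valid readout, because a summand $\xi_{R'}$ in $\mu_j$ can be read from $q$. The blocks are conditionally independent given $\xi$.

*Hiding.* Let $T$ be small and $P\not\subseteq T$, so that $K_T$ meets $P$. The bits $x_T,y_T$ are held only in $K_T$ and enter $z$ only there. By Lemma 12(2), they are jointly independent of $\xi$, the other pairs $(x_{T'},y_{T'})$, and the bits of the block held outside $K_T$. Hence $(x,y)$ is uniform and independent of $\xi$ together with those outside bits.

It follows that the noises $\nu_{j,P_j}$ with $P_j\not\subseteq T$ are independent Bernoulli$(1/4)$ bits, independent of $(W_T,\xi)$. The messages do not depend on $\mathbf P$. Leaves with $P_j\subseteq T$ again report functions of $(W_T,\xi)$ specified by $(j,P_j)$. So the system is hiding.

*Dependence.* Work under $g_{\mathbf P^*}$. We need two observations.

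(i) The noises $\nu_{j,P_j^*}$ are independent of one another and of $(W_{S_0},\xi)$. Indeed, each of the leaves concerned touches $R$, and $q\notin R$, so $P_j^*$ meets $R$. The preceding argument therefore applies with the connected set $R\supseteq K_{T^*}$ and the bits $x_{T^*},y_{T^*}$.

(ii) The bit $\xi_R$ is not a function of $W_{S_0}$. Take a satisfying assignment with $y=1$ in every block. Flip $\xi_R$, and flip $x_{T^*}$ in every block. These bits are not held by $S_0$. In each block the sum $\xi_R+xy$ is unchanged, and $z$ changes only inside $R$. By Lemma 12(1), the new inputs extend to a satisfying assignment with the same $W_{S_0}$.

If $\ell=1$, then $W_S$ consists of $W_{S_0}$ and constants. Each of $W_a,W_b$ determines either $\xi_R$ or $\xi_R$ plus its own noise.

If $\ell=2$, assume by symmetry that $R_1=R'$. Then $W_S$ also contains $W_{w_1}=\xi_{R'}+\xi_R+\nu$, where $\nu$ is the noise of $w_1$. The fair bit $\xi_{R'}$ enters no block, so $W_{w_1}$ is jointly independent of $W_{S_0}$, $\xi_R$ and all the noises. Now $W_a$ determines $\xi_{R'}$, so $(W_a,W_S)$ determines $\xi_R+\nu$. As before, $W_b$ determines $\xi_R$ or $\xi_R$ plus its own noise.

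In both cases we obtain bits $\xi_R+\eta_a$ and $\xi_R+\eta_b$ that are functions of $(W_a,W_S)$ and $(W_b,W_S)$, respectively. Each $\eta$ is zero or Bernoulli$(1/4)$. By (i), the two are independent of each other and of $(W_S,\xi_R)$. Therefore
$$\mathrm{Cov}\big((-1)^{\xi_R+\eta_a},(-1)^{\xi_R+\eta_b}\mid W_S\big)\ \ge\ \tfrac14\,\mathrm{Var}\big((-1)^{\xi_R}\mid W_{S_0}\big).$$
By (ii), the right side is positive with positive probability. ∎

Take the product of these systems over the finitely many witnesses, concatenating their readouts. The product is hiding, and each $g_{\mathbf P}$ has the dependence required by every witness $(\mathbf P,a,b,S)$.

#### Realizing the system on the DAG

Each $u\in V_0$ independently draws its own copy $W'_u$ of the bits it holds, uniformly subject to its own constraints. It also computes a flag $\phi_u$. The flag is $1$ exactly when all parents have flag $1$ and any two members of $\{u\}\cup\mathrm{pa}(u)$ agree on the bits they both hold. Put $X_u=(W'_u,\phi_u)$. The leaf $v_j$ equals its readout $\psi_{j,P_j}$, evaluated on $W'$, if $\phi_q=1$. Otherwise it equals a special symbol $*$. This model is Markov to $H_{\mathbf P}$, and the law of $X_{V_0}$ does not depend on $\mathbf P$.

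Let $E$ be the event $\phi_q=1$. Every node of $V_0$ is an ancestor of $q$, so $E$ holds exactly when the copies agree across every edge of $M$. Each bit is held by a connected set, so this means that all copies of every bit agree. Thus $E$ has positive probability. Given $E$, all flags are $1$ and the remaining coordinates have law $g_{\mathbf P}$. Off $E$, all leaves equal $*$. The model therefore inherits the hiding property.

For a witness $(\mathbf P,a,b,S)$, the event $E$ is determined by a leaf, and hence by one of $X_a$, $X_b$, $X_S$. An independence $X_a\perp X_b\mid X_S$ would then persist after conditioning on $E$, contrary to Lemma 13.

The remaining $d$-connections between two nodes involve no leaf and are exactly those of $H_0$. To realize them, append to the nodes of $V_0$ an independent finite-valued model that is Markov and faithful to $H_0$. Since $d$-connected sets contain a $d$-connected pair, the result is faithful to $H_{\mathbf P}$.

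Finally, append one more independent factor. At each node $u$, let $\alpha_u$ be the OR of a private fair coin and the $\alpha$'s of its parents. The intervention on $u$ changes the bias of that coin to $3/4$. The bit $\alpha_v$ is the OR of the coins of $\mathrm{an}(v)$. Its law therefore changes exactly when $u\in\mathrm{an}(v)$, and the joint law of the $\alpha$'s does not depend on $\mathbf P$ in any environment.

Every node is a target, so the interventional coarsening is $H_{\mathbf P}$ itself. Assumption 1 and the hiding property hold in all environments. ∎

### B.2 Proof of Theorem 9

Draw $P_1,\dots,P_m$ independently and uniformly. A *probe* $(j,T)$, with $|T|\le s$, reveals $P_j$ if $P_j\subseteq T$ and otherwise *fails*. For fixed $T$,
$$\Pr(P_j\subseteq T)\le\binom sD\Big/\binom{|B|}D\le 1/L.$$

**Many probes must fail.** Suppose a strategy finds $\mathbf P$ with probability at least $1/2$ and never has more than $N$ failed probes. By averaging, we may take it to be deterministic. Put $n_0=\lfloor2N/m\rfloor$. Let $E_j$ be the event that it outputs the correct $P_j$ and at most $n_0$ probes of index $j$ fail.

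Fix the other candidates. Follow the run in which every probe of index $j$ fails, until it makes $n_0+1$ such probes or gives an output. This lists at most $n_0+1$ sets of size at most $s$, counting the output guess for $P_j$ if there is one. The event $E_j$ requires $P_j$ to lie in one of them, so $\Pr(E_j)\le(n_0+1)/L$.

On success, at least $m/2$ of the events $E_j$ occur. Taking expectations gives $m/4\le m(n_0+1)/L$, and hence $N\ge m(L-4)/8$.

**Marginals.** By Theorem 7, a query $T$ can be answered by probing $(j,T)$ for each $v_j\in T$. This causes at most $s$ failures, which proves the first bound.

**Tests.** Consider a test $(A,A',S)$ with $|S|\le s$. If it mentions no leaf, its answer is determined by $H_0$. Otherwise the relevant moral graph is $M$ with cliques on $P_j\cup\{q,v_j\}$ for the leaves mentioned.

Delete $S$ and contract the connected set $K_{S\cap V_0}$, which contains every $P_j\setminus S$. Also identify all leaves in $A$, and likewise all leaves in $A'$. The contraction and identifications do not affect whether $A$ is joined to $A'$. The resulting graph depends on $\mathbf P$ only through three bits: for each of $A$, $A'$ and $S$, whether it contains a leaf $v_j$ with $P_j\not\subseteq S$. Each bit is found by probing $(j,S)$ for the relevant leaves until the first failure. A test thus costs at most three failures, which proves the second bound. ∎

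### B.3 Proof of Lemma 10

Start with $K$ equal to the whole node set. We maintain $|N(K)|\le2s$ and $K\cap C\neq\emptyset$.

If $K\cap C$ is not $s$-inseparable, minimum-cut computations find $x,y\in K\cap C$ separated by a set $T$ of at most $s$ other nodes. Let $K_x,K_y$ be their components in $M[K\setminus T]$. Both have all their neighbors in $T\cup N(K)$. No node of $N(K)\setminus T$ is adjacent to both, since $T$ separates $x$ from $y$. So one of them has at most $s$ neighbors outside $T$, and at most $2s$ in total. Replace $K$ by that component. The set $K$ strictly shrinks, so the process terminates. ∎

### B.4 Proof of Theorem 11

Assume inductively that the graph on the predecessors of $v$ is correct, and put $D=\Delta-1$. By faithfulness, a parent of $v$ is dependent on $v$ given any set of other parts.

**Step 1.** If $u\notin\mathrm{an}(v)$, the local Markov property gives $X_u\perp X_v\mid X_{\mathrm{pa}(u)}$. So the dependent nodes are ancestors of $v$ and include all its parents. Hence $A=\mathrm{an}(v)\setminus\{v\}$, and $q$ is the last parent of $v$.

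**Step 2.** We maintain $F\subseteq\mathrm{pa}(v)\subseteq F\cup C$. In one iteration, suppose that $\mathrm{pa}(v)\cap B\subseteq Z\subseteq B$ and $u\in B\setminus Z$. We claim that
$$X_u\perp X_v\mid X_{S\cup Z}.\tag{1}$$
The relevant moral graph is $M_v$ with a clique on $\mathrm{pa}(v)\cup\{v\}$. A path from $u$ to $v$ stays in $M_v$ until it first reaches a parent of $v$. If it avoids $N(K)$, that parent lies in $K$, hence in $F\cup B$, hence in $S\cup Z$. This proves (1).

Parents are never deleted from $U$. Since $q\notin B$, the set $B$ contains at most $D$ parents, and some union of at most $D$ groups contains them all. By (1), step (b) stops no later than at that union. So $|Z|\le s$ throughout, and $|U|\le s$ in step (c). Applying (1) with $Z=U\setminus\{u\}$ shows that step (c) adds exactly $\mathrm{pa}(v)\cap B$. This preserves the invariant and proves correctness. Every test has order at most $2s+\Delta+s\le4s$.

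**Counting.** For each $v$, a predecessor is tested once in step 1. It accounts for at most one further test that either deletes it or occurs in step (c). These tests number at most $k^2$ overall. Every other test abandons a union $Z$.

Abandonment occurs only when $|B|>s$ and $B$ contains a parent, which happens in at most $D$ iterations. Write $\beta=\beta_s(M_v)\ge|B|>s$. The number of groups is at most $2\Delta\beta/s+1\le5D\beta/s$. The number of unions of at most $D$ groups is therefore at most $(5e\beta/s)^D$. The total for $v$ is at most $D(5e\beta/s)^D\le(28\beta/s)^D$. ∎

### B.5 Proof of Theorem 3

The moral graph of any ancestral subgraph of $H$ has at most $k\binom{\Delta+1}2\le k\Delta^2$ edges.

**Part 1.** Apply Theorem 11 with parameter $s'=\lfloor(s-2)/4\rfloor$. Then $s'\ge\max(\Delta,s/6)$, and every test has size at most $s$.

In an $s'$-inseparable set with more than $s'$ nodes, each node has degree at least $s'$, since otherwise its neighbors would separate it from another member. Such a set therefore has at most $2k\Delta^2/s'$ nodes. So whenever $\beta_{s'}(M_v)>s'$, we have $\beta_{s'}(M_v)/s'\le72\rho$. The bound follows from $28\cdot72<2^{11}$. If $s\ge9\Delta\sqrt k$, then $72\rho<1$ and the sum in Theorem 11 is empty.

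**Part 2.** Put $g=\lfloor s/(3\Delta)\rfloor$, and process batches $\Gamma$ of at most $g$ consecutive parts. Let $A$ be the set of parts before $\Gamma$, whose graph is already known. In its moral graph, call a node *heavy* if its degree exceeds $s/2$, and *light* otherwise. There are $h\le4k\Delta^2/s$ heavy nodes.

For each light $u$, query $\Gamma\cup\{u\}\cup N(u)$. If $u$ has no child in $\Gamma$, its neighborhood is unchanged in the moral graph of $H[A\cup\Gamma]$, so $X_u\perp X_\Gamma\mid X_{N(u)}$. Otherwise this independence fails by faithfulness. We thus find all light parents of the batch, of which there are at most $\Delta g$.

For each $u\in A$, also query $\Gamma\cup\{u\}\cup\mathrm{pa}(u)$. For $v\in\Gamma$, let $q_v$ be the last $u\in A$ with $X_u\not\perp X_v\mid X_{\mathrm{pa}(u)}$, if there is one. Let $F_v$ consist of $q_v$, the light parents of the batch, and the members of $\Gamma$ before $v$.

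If $v$ has any parent, then $F_v$ contains one. Indeed, either $v$ has a parent in $\Gamma$, or $q_v$ is its last parent, as in B.4. So the parents of $v$ outside $F_v$ are heavy and number at most $\Delta-1$.

Divide the heavy nodes into $\lceil h/g\rceil$ groups of size at most $g$. Run the deletion procedure of step 2(b) for all $v\in\Gamma$ together, through a common list of unions $Z$ of at most $\Delta-1$ groups. For $v$, start from the set $U_v$ of heavy nodes outside $F_v$, and condition on $F_v\cup Z$. Move to the next $Z$ when every unfinished $v$ has abandoned the current one.

One query can contain $\Gamma$, all the sets $F_v$, the set $Z$, and one tested node for each $v$, since these total at most $(2\Delta+2)g\le s$ parts. Each such query deletes a node from some $U_v$ or finishes the current $Z$.

No parent is deleted. Once $F_v\cup Z\supseteq\mathrm{pa}(v)$, the Markov property ensures that every tested node is deleted. So each $v$ reaches $U_v\subseteq Z$, at which point $\mathrm{pa}(v)\subseteq F_v\cup Z$. One further query then finds its parents: they are the members of $F_v\cup Z$ that are dependent on $v$ given the other members.

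For fixed $\Delta$, a batch costs
$$O\big(k+gh+(1+h/g)^{\Delta-1}\big)=O\big(k+\rho^{\Delta-1}\big)$$
queries, and there are $O(k/s)$ batches.

**Parts 3 and 4.** Put
$$t=\lfloor(\Delta-1)/2\rfloor,\qquad a=\lceil(s+1)/t\rceil,\qquad c=\lfloor k/(8a)\rfloor.$$
Then $t\ge\Delta/4$ and $t\le a\le2s/t$. Also $k/s=\rho s/\Delta^2\ge2\rho$. In particular $k/(8a)\ge1$, so $c\ge kt/(32s)$.

Let $H_0$ have two sets of sources: $B'$, made of $a$ groups of size $t$, and $B$, made of $c$ groups of size $t$. Add a directed path with $ac$ nodes, one for each pair of a group in $B'$ and a group in $B$. Give each path node the members of its two groups as additional parents. The last path node is the unique sink $q$.

The in-degree is at most $2t+1\le\Delta$, and
$$|V_0|=at+ct+ac\le2s+2ac\le k/2.$$
In the moral graph, each node of $B$ is adjacent to all of $B'$, and $|B'|\ge s+1$. Hence $B$ is $s$-inseparable, with
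$$|B|=ct\ge\frac{kt^2}{32s}\ge\frac{\rho s}{512}>2s.$$

Apply Theorems 7 and 9 with $D=\Delta-1\ge2$ and $m=k-|V_0|\ge k/2$. Here $L\ge(\rho/512)^D\ge16$, so $L-4\ge3L/4$. The two lower bounds are therefore at least $kL/(64s)$ and $kL/64$. Since $64\le8^D$, they are at least the stated quantities.

For the Gaussian assertion, choose generic linear Gaussian parameters for each $H_{\mathbf P}$, and let each intervention shift the mean of one node. Generic parameters are faithful. The total effect of a node on a descendant is a nonzero polynomial in the edge weights, so generic parameters also give interventional soundness. Thus Assumption 1 holds with interventional coarsening $H_{\mathbf P}$, and Theorem 9 applies. ∎
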